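# An Augmented Lagrangian without Projections in Nonlinear Hyperbolic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an augmented Lagrangian for smooth optimization over an arbitrary hyperbolicity cone. It is evaluated from hyperbolic eigenvalues, needs no projection, and has the direction of hyperbolicity as its multiplier. Under strict complementarity and an explicit second order condition, an algorithm with a large fixed penalty parameter $\tau$ converges locally and linearly with ratio $O(1/\tau)$. No constraint qualification is needed. For a linear hyperbolic program with a unique, strictly complementary solution, the algorithm converges from any initial direction once $\tau$ exceeds a threshold depending on that direction. In that case $O(\log(1/\epsilon))$ function and gradient evaluations give accuracy $\epsilon$, with problem-dependent constants.

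**Key words:** hyperbolic programming, semidefinite programming, augmented Lagrangian.

## 1 Introduction

The method of multipliers for the semidefinite problem $\min\{f(x):C(x)\succeq0\}$ minimizes

$$f(x)+\frac1{2\tau}\Big[\mathrm{Tr}[U-\tau C(x)]_+^2-\mathrm{Tr}(U^2)\Big] \tag{1.1}$$

over $x$ and then replaces $U$ by the projection $[U-\tau C(x)]_+$. Sun, Zhang and Wu [21] analyzed (1.1) as a spectral function. They assumed Robinson's constraint qualification, strict complementarity, a second order condition and the boundedness of an inverse Jacobian, and gave error estimates with ratio $c/\tau$. They also remarked that the domain of convergence might shrink as $\tau$ grows. Their viewpoint raises a broader question: are eigenvalues alone enough to support a method of multipliers?

The natural setting for this question is hyperbolic optimization. A homogeneous polynomial $p$ of degree $m$ on a Euclidean space $E$ is *hyperbolic* in the direction $e$ if $p(e)>0$ and, for every $y\in E$, the roots

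$$\lambda_1^e(y)\le\cdots\le\lambda_m^e(y)$$

of $t\mapsto p(y-te)$ are real. These roots are the eigenvalues of $y$. The hyperbolicity cone is $K=\{y:\lambda_1^e(y)\ge0\}$, and $K_{++}$ denotes its interior. We study

$$\min_{x\in\mathbf R^n} f(x)\quad\text{s.t.}\quad C(x)\in K, \tag{1.2}$$

where $f$ and $C$ are twice continuously differentiable. The choice $p=\det$ gives semidefinite optimization. According to the recent preprint [16], some hyperbolicity cones have no semidefinite lift at all.

Neither of the obvious extensions of (1.1) is satisfactory. The usual conic augmented Lagrangian requires the projection onto $K$, which in general is itself a hyperbolic program [14]. Reading (1.1) literally, with hyperbolic eigenvalues, gives a computable function. However, that function may be unable to produce the Lagrange multiplier (Example 6).

We instead let the direction $e\in K_{++}$ serve as the multiplier. Define

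$$F(x,e,\tau)=f(x)+\sum_{i=1}^m\varphi_\tau\big(\lambda_i^e(C(x))\big), \tag{1.3}$$

where $\varphi_\tau(t)=+\infty$ for $t\le-1/\tau$, and otherwise

$$\varphi_\tau(t)=-\int_0^t\frac{\min\{1,[2-\sqrt\tau\,u]_+\}}{1+\tau u}\,du. \tag{1.4}$$

The function $\varphi_\tau$ is convex and nonincreasing. It majorizes $\kappa_\tau(t)=-\tau^{-1}\log(1+\tau t)$, equals $\kappa_\tau$ for $t\le\tau^{-1/2}$, and is constant for $t\ge2\tau^{-1/2}$. If $x$ minimizes $F(\cdot,e,\tau)$ and $z$ minimizes $F(\cdot,e,2\tau)$, the new direction is, apart from a safeguard,

$$e+2\tau\big(C(x)-C(z)\big). \tag{1.5}$$

We prove the following results.

1. A feasible point is stationary for $F$ with positive definite Hessian, for some $e$ and all large $\tau$, if and only if strict complementarity and an explicit second order condition hold (Proposition 7).
2. Under these two conditions the algorithm converges with ratio $c/\tau$ for all large fixed $\tau$, and the Hessians of the subproblems have condition number $O(\tau)$ at their solutions. The initial direction may range over any compact subset of an open set that does not depend on $\tau$. For nonconvex problems the subproblems are solved in a fixed ball around the solution (Theorem 11).
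3. Under strict complementarity, that open set is all of $K_{++}$ for linear problems with a unique solution, and for convex problems with a Slater point and quadratic growth. For these problems we obtain a linearly convergent first order method (Corollary 12).

The thresholds and constants are not explicit, and no polynomial complexity bound is claimed.

For (1.1), Sun, Sun and Zhang [20] removed strict complementarity under nondegeneracy and the strong second order condition. Kanzow and Steck [11] treated $C^2$-cone reducible sets, and Wang and Ding [22] allowed nonunique multipliers under a calmness condition. All these results concern methods that project onto the cone. For general hyperbolicity cones there are interior-point methods [9, 19], including locally superlinear ones [15], and first order methods with sublinear worst-case rates [14, 18]. Davis and Jiang [5] obtained a local, nearly linear rate for a broad class of nonsmooth problems with quadratic growth. We know of no earlier projection-free multiplier method for (1.2) that has a linear rate at a fixed penalty.

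Several ingredients are classical. The function $\kappa_\tau$ is the shifted or modified barrier [7, 17]. For $p=\det$, changing $e$ is a congruence scaling, as in the multiplier method of Mosheyev and Zibulevsky [13]. Varying directions also appear in [19], extrapolation in the penalty parameter goes back to [6], and large domains of convergence are known in nonlinear programming [3, 17]. What is new here is that, after the truncation in (1.4), finite directions represent all strictly complementary multipliers exactly, and that (1.5) finds such a direction.

We write $K^*$ for the dual cone, $\mathrm{ri}$ for the relative interior, $B(x,\varepsilon)$ for a closed ball, and $L(x,U)=f(x)-\langle U,C(x)\rangle$. We use three known facts.

- **(H1)** $K$ is convex, and $p$ is hyperbolic in every direction $e\in K_{++}$, with the same cone [8].
- **(H2)** Given $e\in K_{++}$ and $y,z\in E$, there are real symmetric $m\times m$ matrices $Y,Z$ such that $\alpha y+\beta z$ and $\alpha Y+\beta Z$ have the same eigenvalues for all real $\alpha,\beta$ [10, 12].
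- **(H3)** $\lambda_i^e(y+z)\ge\lambda_i^e(y)$ for $z\in K$. Moreover, $\lambda_1^e$ is concave, and $\sum_i\varphi(\lambda_i^e(\cdot))$ is convex for every convex $\varphi:\mathbf R\to\mathbf R\cup\{+\infty\}$ [2, 8]. These statements also follow from (H2).

By (H3), the eigenvalues are Lipschitz in $y$, uniformly for $e$ in compact subsets of $K_{++}$. They are also invariant under translations by $K\cap(-K)$, and hence so is $p$. The identity $p(e+tz)=p(e)\prod_i(1+t\lambda_i^e(z))$ gives

$$\langle\nabla\log p(e),z\rangle=\sum_i\lambda_i^e(z),\qquad -\nabla^2\log p(e)[z,z]=\sum_i\lambda_i^e(z)^2. \tag{1.6}$$

Section 2 contains the assumptions and the differential properties of $F$. Section 3 contains the algorithm and its analysis.

## 2 Properties of $F(x,e,\tau)$

### 2.1 Basic assumptions

Fix a feasible point $x^*$, and put $y^*=C(x^*)$ and $A=\nabla C(x^*)$. We suppose that the constraint is active, so that $y^*$ has $r\ge1$ zero eigenvalues. Write

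$$p(y^*+d)=\sum_jp_j(d),$$

with $p_j$ homogeneous of degree $j$.

Let $T_{++}=K_{++}-\mathbf R_+y^*$. Its closure $T$ is the tangent cone of $K$ at $y^*$. Put

$$\mathcal L=T\cap(-T),\qquad \mathcal X=\{\xi\in\mathbf R^n:A\xi\in\mathcal L\},$$

$$N=T^*=\{U\in K^*:\langle U,y^*\rangle=0\},\qquad \Lambda=\{U\in N:\nabla_xL(x^*,U)=0\}.$$

Thus $\Lambda$ is the set of Lagrange multipliers. Note that $y^*\in\mathcal L$. Any compact subset of $T_{++}$ is moved into $K_{++}$ by adding a large multiple of $y^*$.

The polynomial $p_r$ is the localization of Atiyah, Bott and Gårding [1]. We prove the properties that we need.

**Lemma 1** *(a) The number $r$ does not depend on $e$, and $p_j=0$ for $j<r$. The polynomial $p_r$ is hyperbolic in each direction $e\in K_{++}$, with open cone $T_{++}$. Its $i$th eigenvalue $\nu_i^e(d)$ is the nondecreasing limit of $\lambda_i^e(d+Ry^*)$ as $R\to\infty$.*

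*(b) Let $b=-\log p_r$ and $g=-\nabla b$ on $T_{++}$. Then $\nabla^2b(v)$ is positive semidefinite with kernel $\mathcal L$, and*

$$g(K_{++})=g(T_{++})=\mathrm{ri}\,N.$$

*Moreover, $g(v)=g(v')$ if and only if $v-v'\in\mathcal L$. For $U\in\mathrm{ri}\,N$, the function $\langle U,\cdot\rangle+b$ has compact level sets modulo $\mathcal L$.*

**Proof.** (a) For $s>0$,

$$s^{-r}p(y^*+s(d-te))=p(e)\prod_{i\le r}\big(\lambda_i^e(d+y^*/s)-t\big)\prod_{i>r}\big(\lambda_i^e(y^*+sd)-st\big).$$

For $i\le r$, the number $\lambda_i^e(d+y^*/s)$ is bounded and nondecreasing as $s\downarrow0$, by (H3). So the right side converges to a positive multiple of $\prod_{i\le r}(\nu_i^e(d)-t)$. Hence $r$ is the order of vanishing of $p$ at $y^*$, and the limit is $p_r(d-te)$. Finally, $\nu_1^e(d)>0$ exactly when $d+Ry^*\in K_{++}$ for some $R\ge0$.

(b) Apply (1.6) to $p_r$. This proves the assertion on $\nabla^2b$. It also shows that $g(v)$ vanishes on $\mathcal L$ and is positive on $T\setminus\mathcal L$. These two properties characterize $\mathrm{ri}\,N$.

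Conversely, let $U\in\mathrm{ri}\,N$. On $T$, the function $\langle U,\cdot\rangle$ dominates a positive multiple of $\mathrm{dist}(\cdot,\mathcal L)$. The function $b$ is $\mathcal L$-invariant, decreases at most logarithmically, and tends to $+\infty$ at the boundary of $T$. Thus $\langle U,\cdot\rangle+b$ has compact level sets in $T_{++}\cap\mathcal L^\perp$, where it is strictly convex. So $g(v)=U$ has exactly one solution modulo $\mathcal L$. Adding a multiple of $y^*$ puts this solution in $K_{++}$. □

For $y$ near $y^*$ define

$$a_e(y)=\sum_{i\le r}\lambda_i^e(y),\qquad q_e(y)=\frac12\sum_{i\le r}\lambda_i^e(y)^2,\qquad \rho_e(y)=p(e)\prod_{i>r}\lambda_i^e(y).$$

The first $r$ eigenvalues are separated from the others. By the residue formula, these functions are therefore analytic in $(e,y)$ near $K_{++}\times\{y^*\}$. The same holds for the sum of any analytic function over the first $r$ eigenvalues. The curvature of the constraint is measured by

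$$\sigma(v,\ell)=-\frac{\nabla^2p_{r+1}(v)[\ell,\ell]}{p_r(v)},\qquad v\in T_{++},\ \ell\in\mathcal L. \tag{2.1}$$

**Lemma 2** *Let $e\in K_{++}$ and $\ell\in\mathcal L$.*

*(a) We have $\nabla a_e(y^*)=g(e)$, $\nabla q_e(y^*)=0$, $\nabla^2q_e(y^*)=\nabla^2b(e)$, and*

$$-\nabla^2a_e(y^*)[\ell,\ell]=\sigma(e,\ell)\ge0. \tag{2.2}$$

*(b) The value $\sigma(v,\ell)$ depends on $v$ only through $g(v)$.*

*(c) If $\sigma(e,\ell)=0$, then $y^*+t\ell\in K$ for all small $|t|$.*

**Proof.** The first three identities follow from Lemma 1(a) and (1.6), applied to $p_r$.

For $i\le r$ we have $\lambda_i^e(y^*+t\ell)\le\nu_i^e(t\ell)=0$. The sum of these eigenvalues is $\frac12t^2\nabla^2a_e(y^*)[\ell,\ell]+O(|t|^3)$. Hence $\nabla^2a_e(y^*)[\ell,\ell]\le0$, and

$$\lambda_i^e(y^*+t\ell)=O(t^2),\qquad i\le r. \tag{2.3}$$

By Lipschitz continuity of the eigenvalues, $p(y^*+t\ell+t^2w)=O(t^{2r})$ for every $w$. On the other hand,

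$$p(y^*+t\ell+t^2w)=\sum_{j,k}\frac{t^{2j-k}}{k!}\nabla^kp_j(w)[\ell,\dots,\ell].$$

The term indexed by $(j,k)$ has degree $2j-k$ in $t$ and degree $j-k$ in $w$, so different terms cannot cancel. All terms with $2j-k<2r$ therefore vanish. In particular, $\nabla^3p_{r+1}(w)[\ell,\ell,\ell]=0$ for all $w\in E$ and $\ell\in\mathcal L$. By polarization, $\nabla^2p_{r+1}(\cdot)[\ell,\ell]$ is $\mathcal L$-invariant. So is $p_r$, and (b) follows.

Now take $w=ue$ with $u\in\mathbf R$. The coefficient of $t^{2r}$ is

$$p_r(e)u^r+\tfrac12\nabla^2p_{r+1}(e)[\ell,\ell]\,u^{r-1}+\cdots.$$

It is also the limit of $p_r(e)\prod_{i\le r}(u+t^{-2}\lambda_i^e(y^*+t\ell))$ as $t\to0$. Comparing the coefficients of $u^{r-1}$ gives (2.2).

For (c), use (H2) to represent $y^*$ and $\ell$ by $Y=\mathrm{diag}(0,D)$, with $D\succ0$, and a conformally partitioned matrix $Z$. The eigenvalues of $Z_{11}$ are the numbers $\nu_i^e(\ell)$, so $Z_{11}=0$. The second order perturbation formula for symmetric matrices then gives $\sigma(e,\ell)=2\,\mathrm{Tr}(Z_{12}D^{-1}Z_{12}^T)$. If this vanishes, then $Z_{12}=0$, and $Y+tZ\succeq0$ for small $|t|$. □

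For $U=g(v)\in\mathrm{ri}\,N$ we may thus write $\sigma_U(\ell)=\sigma(v,\ell)$. The *second order condition at $U$* is

$$\nabla_{xx}^2L(x^*,U)[\xi,\xi]+\sigma_U(A\xi)>0\quad\text{for all }\xi\in\mathcal X\setminus\{0\}. \tag{2.4}$$

**Assumptions.**

(i) Strict complementarity holds: $\Lambda\cap\mathrm{ri}\,N\ne\emptyset$.

(ii) Condition (2.4) holds at some $U\in\Lambda\cap\mathrm{ri}\,N$.

**Remark 3** *Let $p=\det$, and let the columns of $Q$ be a basis of the null space of $y^*$. Then $g(e)=Q(Q^TeQ)^{-1}Q^T$, and $\sigma_U(\ell)=2\,\mathrm{Tr}(U\ell(y^*)^\dagger\ell)$ is the usual sigma term. Since $\sigma_U\ge0$, the assumptions of [21] imply (i) and (ii).*

**Proposition 4** *Suppose that (i) holds, together with one of the following.*

*(a) The maps $f$ and $C$ are affine, and $x^*$ is the only solution of (1.2).*

*(b) The function $f$ is convex, $\langle U,C(\cdot)\rangle$ is concave for all $U\in K^*$, and $C(\bar x)\in K_{++}$ for some $\bar x$. Moreover, for some $\alpha>0$, we have $f(x)\ge f(x^*)+\alpha\|x-x^*\|^2$ for all feasible $x$ near $x^*$.*

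*Then (2.4) holds at every $U\in\Lambda\cap\mathrm{ri}\,N$.*

**Proof.** Suppose that (2.4) fails for $U$ and $\xi$. Put $\ell=A\xi$ and $w=\nabla^2C(x^*)[\xi,\xi]\in-K$. The left side of (2.4) is the sum of the nonnegative numbers $\nabla^2f(x^*)[\xi,\xi]$, $-\langle U,w\rangle$ and $\sigma_U(\ell)$. So all three vanish. Also $\langle\nabla f(x^*),\xi\rangle=\langle U,\ell\rangle=0$.

By Lemma 2(c), $y^*+t\ell\in K$ for small $|t|$. In case (a), $x^*+t\xi$ is then a second solution, a contradiction.

In case (b), $w\in\mathcal L$ because $U\in\mathrm{ri}\,N$. By concavity and (2.3),

$$\lambda_1^e(C(x^*+t\xi))\ge\tfrac12\lambda_1^e(y^*+2t\ell)+\tfrac12\lambda_1^e(y^*+t^2w)-o(t^2)\ge-o(t^2).$$

A move of length $o(t^2)$ toward $\bar x$ makes $x^*+t\xi$ feasible, with objective value $f(x^*)+o(t^2)$. This contradicts the growth condition. □

Case (a) is typical. On a compact convex semialgebraic set, a generic linear function has a unique minimizer, and its negative gradient lies in the relative interior of the normal cone there [4]. For affine $C$ with a Slater point, that normal cone is $-A^*N$, and $\mathrm{ri}(A^*N)=A^*(\mathrm{ri}\,N)$. So if the feasible set is also compact, (i) and (a) hold for almost every linear objective.

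### 2.2 The first order differential of $F(x,e,\tau)$

Write $P(y)=\sum_i\varphi_\tau(\lambda_i^e(y))$. This function is finite exactly when $e+\tau y\in K_{++}$.

**Proposition 5** *The function $P$ is convex, and it is continuously differentiable on its domain. If $\theta_1,\dots,\theta_l$ are the distinct eigenvalues of $y$, then*

$$\nabla P(y)=\sum_j\varphi_\tau'(\theta_j)\,g_j,\qquad\text{where}\qquad\frac{\nabla p(y-te)}{p(y-te)}=\sum_j\frac{g_j}{\theta_j-t}.$$

*The multiplier estimate $\hat U(x,e,\tau)=-\nabla P(C(x))$ belongs to $K^*$, and*

$$\nabla_xF(x,e,\tau)=\nabla_xL(x,\hat U(x,e,\tau)).$$

**Proof.** Convexity is part of (H3). The sum of the eigenvalues near $\theta_j$ is analytic near $y$. Call its gradient $g_j$. By monotonicity, $g_j\in K^*$. Since the eigenvalues are Lipschitz, every $\varphi$ that is differentiable at the points $\theta_j$ satisfies

$$\sum_i\varphi(\lambda_i^e(y+z))=\sum_i\varphi(\lambda_i^e(y))+\sum_j\varphi'(\theta_j)\langle g_j,z\rangle+o(\|z\|).$$

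The choice $\varphi=\log(\cdot-t)$, with $t<\theta_1$, gives the partial fraction expansion. The choice $\varphi=\varphi_\tau$ gives $\nabla P$. A differentiable convex function is continuously differentiable, and the remaining claims follow from $\varphi_\tau'\le0$ and the chain rule. □

The next example shows why we vary the direction instead of adding a shift as in (1.1).

**Example 6** Let $p=\det S$ and $e=(1,1,1)$, where

$$S(y)=\begin{bmatrix}y_1&0&y_1-y_2\\0&y_2&0\\y_1-y_2&0&y_3\end{bmatrix}.$$

Minimize $x_1+2x_2$ subject to $(x_1,x_2,1)\in K$. At $x^*=0$ we have $p_r(d)=d_1d_2$, $\mathcal X=\{0\}$ and $\Lambda=\{(1,2,0)\}$. Thus (i) and (ii) hold.

The multiplier estimates of the literal analogue of (1.1) are gradients of $w\mapsto\frac12\sum_i[\lambda_i^e(w)]_+^2$. They have the form

$$(V_{11}+2V_{13},\ V_{22}-2V_{13},\ V_{33}),\qquad V=[S(w)]_+.$$

Equality with $(1,2,0)$ forces $V=\mathrm{diag}(1,2,0)$. The first coordinate vector is then an eigenvector of $S(w)$ with eigenvalue $1$, so $w_1=w_2=1$. This gives $V_{22}=1$, a contradiction. Hence no shift and no penalty parameter produce the multiplier.

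### 2.3 The second order differential of $F(x,e,\tau)$

Define

$$H(e,\tau)=\nabla_{xx}^2L(x^*,g(e))+A^*\big[\tau\nabla^2b(e)-\nabla^2a_e(y^*)\big]A.$$

Let $\mathcal O$ be the open set of all $e\in K_{++}$ such that (2.4) holds at $g(e)$. Here $g(e)$ need not belong to $\Lambda$.

**Proposition 7** *Let $e\in K_{++}$. For all large $\tau$, the function $F(\cdot,e,\tau)$ is twice continuously differentiable near $x^*$, and*

$$\nabla_xF(x^*,e,\tau)=\nabla_xL(x^*,g(e)),\qquad\nabla_{xx}^2F(x^*,e,\tau)=H(e,\tau).$$

*The matrix $H(e,\tau)$ is positive definite for large $\tau$ if and only if $e\in\mathcal O$. Consequently, (i) and (ii) hold if and only if, for some $e$ and all large $\tau$, this gradient vanishes and this Hessian is positive definite.*

**Proof.** For large $\tau$, the positive eigenvalues of $y^*$ exceed $2\tau^{-1/2}$. Near $y^*$ they contribute the constant $\bar\varphi_\tau=(m-r)\varphi_\tau(2\tau^{-1/2})$. So $P$ is analytic there, and

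$$P(y)=\bar\varphi_\tau+\sum_{i\le r}\kappa_\tau(\lambda_i^e(y))=\bar\varphi_\tau-a_e(y)+\tau q_e(y)+O(\|y-y^*\|^3).$$

Lemma 2(a) gives both derivatives.

The matrix $A^*\nabla^2b(e)A$ is positive semidefinite with kernel $\mathcal X$. On $\mathcal X$, the form $H(e,\tau)$ is the left side of (2.4). The assertion on definiteness follows from [3, Lemma 1.25], and the last assertion follows from Lemma 1(b). □

The neighborhood in Proposition 7 shrinks as $\tau$ grows. To obtain estimates on a fixed ball, we rewrite the penalty using eigenvalues in a second direction $v$.

**Lemma 8** *Let $\Omega\subset K_{++}$ and $\mathcal W\subset\mathcal O$ be compact. There are positive $M,\gamma,\varepsilon,\tau_0$ with the following property. For $e\in\Omega$, $v\in\mathcal W$ and $\tau\ge\tau_0$, put $s=1/\tau$ and*

$$h=\log\rho_e-\log\rho_v,\qquad y(x)=C(x)+s(e-v),\qquad\mu_i(x)=\lambda_i^v(y(x)),$$

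$$G(x)=f(x)-a_v(y(x))+Mq_v(y(x))+s\,h(C(x)+se)+\bar\varphi_\tau.$$

*Then on $B(x^*,\varepsilon)$ we have $\nabla^2G\succeq\gamma I$ and*

$$F(x,e,\tau)\ge G(x)+\frac18\sum_{i\le r}\min\{\tau\mu_i(x)^2,|\mu_i(x)|\}. \tag{2.5}$$

*At points of this ball where $\lambda_r^e(C(x))\le\tau^{-1/2}$ and $\tau|\mu_i(x)|\le\frac12$ for $i\le r$, we also have*

$$F(x,e,\tau)\le G(x)+\tau\sum_{i\le r}\mu_i(x)^2. \tag{2.6}$$

**Proof.** By compactness and the monotonicity of $H(v,\cdot)$, we can choose $M$ and $\gamma$ with $H(v,M)\succeq2\gamma I$ on $\mathcal W$. As $x\to x^*$ and $s\to0$, the matrix $\nabla^2G(x)$ tends to $H(v,M)$ uniformly in $e$ and $v$. This proves the first claim. Decreasing $\varepsilon$ and increasing $\tau_0$, we may also assume that $\tau\ge4M$, that $|\mu_i|\le1/(4M)$ for $i\le r$, and that $\lambda_i^e(C(x))>2\tau^{-1/2}$ for $i>r$.

For $y$ near $y^*$ with $y+se\in K_{++}$, factor $p(y+se)$ in the two directions:

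$$\rho_e(y+se)\prod_{i\le r}\big(s+\lambda_i^e(y)\big)=\rho_v(y+se)\prod_{i\le r}\big(s+\lambda_i^v(y+s(e-v))\big).$$

All factors are positive. Taking logarithms and using $\varphi_\tau\ge\kappa_\tau$, we obtain

$$P(y)\ge\sum_{i\le r}\kappa_\tau\big(\lambda_i^v(y+s(e-v))\big)+s\,h(y+se)+\bar\varphi_\tau, \tag{2.7}$$

with equality if $\lambda_r^e(y)\le\tau^{-1/2}$. Thus

$$F-G\ge\sum_{i\le r}\Big[\kappa_\tau(\mu_i)+\mu_i-\frac M2\mu_i^2\Big],$$

with equality in the same case.

For $u>-1$ we have $u-\log(1+u)\ge\frac14\min\{u^2,|u|\}$. Also $\frac M2\mu_i^2\le\frac18\min\{\tau\mu_i^2,|\mu_i|\}$. Taking $u=\tau\mu_i$ gives (2.5), which is trivial where $F=+\infty$. Finally, $u-\log(1+u)\le u^2$ for $|u|\le\frac12$, and this gives (2.6). □

## 3 An augmented Lagrangian algorithm and its convergence

In the algorithm below, $X$ is a ball around $x^*$, or $X=\mathbf R^n$ in the convex case.

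**Algorithm**

**Step 0** Choose $\tau>0$ and $e^0\in K_{++}$. Set $k=0$.

**Step 1** Compute

$$x^k=\operatorname{argmin}_{x\in X}F(x,e^k,\tau),\qquad z^k=\operatorname{argmin}_{x\in X}F(x,e^k,2\tau),$$

and put $U^k=\hat U(x^k,e^k,\tau)$.

**Step 2** Put $v^k=e^k+2\tau(C(x^k)-C(z^k))$.

**Step 3** If $v^k-\frac12e^k\in K$, set $e^{k+1}=v^k$. Otherwise set $e^{k+1}=v^k+jC(z^k)$, where $j$ is the least positive integer with $v^k+(j-1)C(z^k)\in K$.

**Step 4** Increase $k$ by one and return to Step 1.

The algorithm does not use $r$, $p_r$, $\mathcal L$ or $g$. Each membership test is an eigenvalue computation. If $C$ is affine, then $e^k-e^0$ lies in the span of the values of $C$. The multiplier is then stored in $n+1$ numbers, whatever the dimension of $E$.

We first identify the multiplier at which an iteration aims.

**Lemma 9** *Assume (i). For $e\in T_{++}$, the function*

$$\Theta_e(\eta)=\langle\nabla f(x^*),\eta\rangle+b(e+A\eta),\qquad \eta\in\mathcal X^\perp,\ e+A\eta\in T_{++},$$

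*has a unique minimizer $\eta(e)$, which is analytic in $e$. Moreover,*

$$\pi(e):=g(e+A\eta(e))\in\Lambda\cap\mathrm{ri}\,N.$$

*Put $\omega(e)=\|\eta(e)\|$. On each compact subset of $T_{++}$ there is a constant $c$ with*

$$\|g(e)-\pi(e)\|\le c\,\omega(e),\qquad\omega(e)\le c\,\mathrm{dist}(g(e),\Lambda). \tag{3.1}$$

**Proof.** For $U\in\Lambda\cap\mathrm{ri}\,N$, the function $\Theta_e$ differs by a constant from $\langle U,e+A\eta\rangle+b(e+A\eta)$. The map $A$ is injective from $\mathcal X^\perp$ into $E/\mathcal L$. By Lemma 1(b), $\Theta_e$ has compact level sets and a positive definite Hessian. So the minimizer exists and is unique, and it is analytic by the implicit function theorem.

The vector $\nabla f(x^*)-A^*\pi(e)=A^*(U-\pi(e))$ is orthogonal to $\mathcal X^\perp$ by stationarity. It is orthogonal to $\mathcal X$ because $N\subset\mathcal L^\perp$. Hence $\pi(e)\in\Lambda$.

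The first inequality in (3.1) follows from the smoothness of $g$. On the segments $[0,\eta(e)]$ the functions $\Theta_e$ are uniformly strongly convex, so $\omega(e)\le c\|\nabla f(x^*)-A^*g(e)\|$. This gives the second inequality. □

Define

$$\mathcal G=\{e\in K_{++}:\text{(2.4) holds at }\pi(e)\}.$$

This set is open and does not depend on $\tau$. It contains every $e\in K_{++}$ for which $g(e)$ is a multiplier satisfying (2.4). It is therefore nonempty under (i) and (ii).

From now on $s=1/\tau$. Constants in $O(\cdot)$ may depend on the problem and on the compact sets involved, but not on $\tau$, $e$ or $k$.

**Proposition 10** *Assume (i) and (ii), and let $\Omega\subset\mathcal G$ be compact. There are $c,\gamma>0$ such that the following holds for every small $\varepsilon>0$, all $\tau\ge\tau_0(\varepsilon)$ and all $e\in\Omega$. The function $F(\cdot,e,\tau)$ has a unique minimizer $\hat x$ on $B(x^*,\varepsilon)$, and on this ball*

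$$F(x,e,\tau)\ge F(\hat x,e,\tau)+\frac\gamma2\|x-\hat x\|^2. \tag{3.2}$$

*Moreover, $\gamma I\preceq\nabla_{xx}^2F(\hat x,e,\tau)\preceq c\tau I$. With $\hat U=\hat U(\hat x,e,\tau)$ and $\hat d=\tau(C(\hat x)-y^*)$,*

$$\|\hat x-x^*\|+\|\hat U-\pi(e)\|+\mathrm{dist}(\hat d-A\eta(e),\mathcal L)\le c\tau^{-1}\omega(e). \tag{3.3}$$

**Proof.** Write $\eta=\eta(e)$ and $\omega=\omega(e)$.

*Location of the minimizers.* There is $\omega_*>0$ such that $e+A\eta\in K_{++}$ whenever $e\in\Omega$ and $\omega\le\omega_*$. There is also $R_1\ge0$ such that $e+A\eta+R_1y^*\in K_{++}$ for all $e\in\Omega$. With $R=R_1/\omega_*$, put

$$v=e+A\eta+R\omega y^*\in K_{++}.$$

Then $g(v)=\pi(e)$, so $v$ ranges over a compact subset of $\mathcal O$. Apply Lemma 8 with this $v$. Since $\|v-e\|=O(\omega)$, joint analyticity of $\rho$ gives $\nabla h=O(\omega)$ near $y^*$.

At $x'=x^*+s\eta$ we have

$$y(x')=(1-sR\omega)y^*+O(s^2\omega^2).$$

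Hence $\mu_i(x')=O(s^2\omega^2)$ for $i\le r$. Also $\lambda_r^e(C(x'))=O(s)$. By (2.6),

$$F(x',e,\tau)\le G(x')+O(s^3\omega^4).$$

By Lemma 2(a),

$$\nabla G(x')=\nabla f(x^*)-A^*g(v)+O(s\omega)=O(s\omega).$$

The function $F(\cdot,e,\tau)$ is lower semicontinuous, so it has a minimizer on the ball. Let $\hat x$ be any such minimizer. Comparing it with $x'$, and using (2.5) and the strong convexity of $G$, we find

$$\frac\gamma2\|\hat x-x'\|^2+\frac18\sum_{i\le r}\min\{\tau\mu_i(\hat x)^2,|\mu_i(\hat x)|\}\le O(s\omega)\|\hat x-x'\|+O(s^3\omega^4).$$

Therefore $\|\hat x-x'\|=O(s\omega)$, and the sum is $O(s^2\omega^2)$. For small $s$ this excludes $|\mu_i(\hat x)|>s$. We conclude that

$$\|\hat x-x^*\|=O(s\omega),\qquad\sum_{i\le r}(\tau\mu_i(\hat x))^2=O(s\omega^2). \tag{3.4}$$

In particular, $\hat x$ is interior to the ball. Near $C(\hat x)$, the function $P$ is analytic and (2.7) is an equality.

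*The multiplier estimate.* Write $\kappa_\tau(t)=-t+\frac\tau2t^2+\vartheta(t)$. Then $|\vartheta'(t)|\le2(\tau t)^2$ for $|\tau t|\le\frac12$. By (3.4) and Lipschitz continuity of the eigenvalues, the terms involving $\vartheta$ contribute $O(s\omega^2)$ to the gradient of (2.7). Hence

$$\hat U=\nabla a_v(y(\hat x))-\tau\nabla q_v(y(\hat x))+O(s\omega).$$

Let $\xi=\tau(\hat x-x^*)=O(\omega)$. Then

$$\hat d=A\xi+O(s\omega^2),\qquad y(\hat x)-y^*=s(\hat d-A\eta-R\omega y^*).$$

Since $\nabla^2b(v)y^*=0$, Lemma 2(a) gives

$$\hat U=\pi(e)-\nabla^2b(v)A(\xi-\eta)+O(s\omega). \tag{3.5}$$

In particular, $\hat U$ is bounded. Stationarity reads $\nabla f(\hat x)=\nabla C(\hat x)^*\hat U$, and therefore

$$A^*\hat U=\nabla f(x^*)+O(s\omega)=A^*\pi(e)+O(s\omega).$$

By (3.5), $A^*\nabla^2b(v)A(\xi-\eta)=O(s\omega)$. This matrix has kernel $\mathcal X$ and is uniformly positive definite on $\mathcal X^\perp$. So $\mathrm{dist}(\xi-\eta,\mathcal X)=O(s\omega)$. Together with (3.4) and (3.5), this proves (3.3). The constants do not change when $\varepsilon$ is decreased.

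*Uniqueness and conditioning.* By (3.3), the point $e+\hat d$ is within $O(s)$ of a compact set

$$\mathcal S=\{e+A\eta(e)+\ell:\ e\in\Omega,\ \ell\in\mathcal L,\ \|\ell\|\le c_1\}\subset T_{++}. \tag{3.6}$$

Choose $R'$ with $\mathcal S+R'y^*\subset K_{++}$. This translate lies in $\mathcal O$, because $g$ takes the values $\pi(e)$ on it. So for large $\tau$, the point $\hat v=e+\hat d+R'y^*$ lies in a fixed compact subset of $\mathcal O$.

Apply Lemma 8 again, now with $\hat v$, decreasing $\varepsilon$ and $\gamma$ if necessary. For this direction $y(\hat x)=(1-sR')y^*$, so $\mu_i(\hat x)=0$ for $i\le r$. The new function $G$ is therefore a strongly convex minorant of $F$ that touches it at $\hat x$. It follows that $\nabla G(\hat x)=0$. This proves (3.2), uniqueness, and the lower bound on the Hessian. Near $\hat x$, (2.6) gives $0\le F-G\le O(\tau)\|x-\hat x\|^2$, and the upper bound follows. □

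**Theorem 11** *Assume (i) and (ii), and let $\Omega\subset\mathcal G$ be compact. There are positive $\varepsilon,c,\tau_0$ such that the following hold for $X=B(x^*,\varepsilon)$, every $\tau\ge\tau_0$ and every $e^0\in\Omega$.*

**(a)** *The algorithm is well defined. Each subproblem has a unique solution, at which $c^{-1}I\preceq\nabla_{xx}^2F\preceq c\tau I$.*

**(b)** *The directions $e^k$ converge to some $e^\infty\in K_{++}$, and $U^\infty=g(e^\infty)$ belongs to $\Lambda\cap\mathrm{ri}\,N$. For all $k\ge0$,*

$$\|g(e^{k+1})-U^\infty\|\le c\tau^{-1}\|g(e^k)-U^\infty\|,$$

$$\|x^k-x^*\|+\|U^k-U^\infty\|\le c\tau^{-1}\|g(e^k)-U^\infty\|.$$

**(c)** *Under the hypotheses of Proposition 4, $\Omega$ may be any compact subset of $K_{++}$, and one may take $X=\mathbf R^n$.*

The set $\Omega$ and the radius $\varepsilon$ are fixed before $\tau$. For this algorithm, a faster rate therefore comes with no loss in the domain of convergence.

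**Proof.** Put $\omega_k=\omega(e^k)$. Suppose that $e^k$ lies in a given compact subset of $\mathcal G$. Then $v^k=e^k+2\hat d-\tilde d$, where $\hat d=\tau(C(x^k)-y^*)$ and $\tilde d=2\tau(C(z^k)-y^*)$. Proposition 10, applied with $\tau$ and with $2\tau$, yields

$$v^k=w^k+O(s\omega_k),\qquad w^k=e^k+A\eta(e^k)+\ell^k,\qquad\ell^k\in\mathcal L,\quad\|\ell^k\|=O(\omega_k). \tag{3.7}$$

Since $g(w^k)=\pi(e^k)\in\Lambda$, we have $\eta(w^k)=0$ and $\pi(w^k)=\pi(e^k)$. These equalities persist when a multiple of $y^*$ is added to $w^k$.

*The first iteration.* The point $w^0$ belongs to a compact set $\mathcal S$ of the form (3.6). Choose a positive integer $J$ with $\mathcal S+Jy^*\subset K_{++}$. We have $C(z^0)=y^*+O(s\omega_0)$. So for large $\tau$, $v^0+JC(z^0)\in K$, and the point

$$u=v^0+(J+1)C(z^0)$$

lies in a fixed compact subset of $K_{++}$.

If the first alternative of Step 3 applies, then $e^1-\frac12e^0\in K$, and we put $j=0$. Otherwise $j$ exists and $1\le j\le J+1$. In that case

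$$e^1=(1-\theta)\big(v^0+(j-1)C(z^0)\big)+\theta u,\qquad\theta=\frac1{J+2-j}\ge\frac1{J+1},$$

and hence $e^1-u/(J+1)\in K$. In both cases, $e^1$ lies in a compact subset of $K_{++}$ that does not depend on $\tau$ or $e^0$.

Also $e^1=w^0+jy^*+O(s\omega_0)$. For large $\tau$, the point $w^0+jy^*$ therefore lies in the intersection of $\mathcal S+\{0,\dots,J+1\}y^*$ with a fixed compact subset of $K_{++}$. Call this intersection $\Omega_1$. It is a compact subset of $\mathcal G$.

Choose $\delta>0$ such that the closed $2\delta$-neighborhood $\Omega_2$ of $\Omega_1$ lies in $\mathcal G$. Fix $\varepsilon$ by applying Proposition 10 to $\Omega\cup\Omega_2$. The maps $\eta$ and $\pi$ are Lipschitz on $\Omega_2$, so the inequality

$$\omega_{k+1}+\|\pi(e^{k+1})-\pi(e^k)\|\le c_2s\,\omega_k \tag{3.8}$$

holds for $k=0$. In particular, $\omega_1=O(s)$ and $\mathrm{dist}(e^1,\Omega_1)=O(s)$.

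*The later iterations.* Let $k\ge1$, and suppose that $\mathrm{dist}(e^k,\Omega_1)\le\delta$ and $\omega_k\le\omega_1$. By (3.7), both $v^k$ and $w^k$ are within $O(\omega_k)=O(s)$ of $e^k$. For large $\tau$ they lie in $\Omega_2$, and $v^k-\frac12e^k\in K$. Thus $e^{k+1}=v^k$. Comparing $e^{k+1}$ with $w^k$ gives (3.8), with a constant $c_2$ independent of $k$. We also have

$$\|e^{k+1}-e^k\|=O(\omega_k). \tag{3.9}$$

Take $\tau_0\ge2c_2$. Then $\omega_k$ is at least halved in each iteration, and the total displacement after $e^1$ is $O(\omega_1)=O(s)$. For large $\tau_0$ the iterates therefore never leave the $\delta$-neighborhood of $\Omega_1$. This completes the induction, and **(a)** follows from Proposition 10.

By (3.9), the directions $e^k$ converge to a point $e^\infty\in\Omega_2$ with $\omega(e^\infty)=0$. Hence $U^\infty=\pi(e^\infty)\in\Lambda\cap\mathrm{ri}\,N$. Summing (3.8) gives $\|\pi(e^k)-U^\infty\|=O(s\omega_k)$. By (3.1), (3.3) and (3.8), the left sides in (b) are then $O(s\omega_k)$. Finally, (3.1) gives $\omega_k=O(\|g(e^k)-U^\infty\|)$. This proves **(b)**.

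Under the hypotheses of Proposition 4 we have $\mathcal G=K_{++}$. Moreover, $F(\cdot,e,\tau)$ is convex, since $P$ is convex and nonincreasing along $K$. Its unique minimizer on the ball is interior, and so is its unique global minimizer. This proves **(c)**. □

Because the conditioning of the subproblems does not deteriorate, exact minimization can be replaced by a bounded number of gradient steps.

**Corollary 12** *Assume the hypotheses of Proposition 4, let $X=\mathbf R^n$, and fix $e^0\in K_{++}$. In iteration $k$, solve both subproblems by the gradient method with Armijo backtracking until*

$$\|\nabla_xF\|\le\tau^{-2}2^{-k}.$$

*Start from the previous output for the same penalty parameter if it lies in the domain of $F$, and otherwise from a given feasible point. For every sufficiently large fixed $\tau$, we have $\|x^k-x^*\|=O(2^{-k})$, and the number of evaluations of $F$ and $\nabla_xF$ per iteration is bounded. Hence accuracy $\epsilon$ takes $O(\log(1/\epsilon))$ evaluations, with a constant depending on the problem, the initialization and $\tau$.*

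**Proof.** The gradient method terminates on each subproblem, since $F$ has compact level sets and is continuously differentiable on its open domain. By (3.2) and convexity,

$$\|\nabla_xF(x,e,\tau)\|\ge\frac\gamma2\min\{\|x-\hat x\|,\varepsilon/2\}.$$

For large $\tau$, the outputs are thus within $O(s^22^{-k})$ of the exact minimizers. This adds $O(s2^{-k})$ to the formula for $v^k$ in (3.7), and to the right sides of (3.8) and (3.9).

The argument for the first iteration is unaffected by these $O(s)$ errors. For the later iterations, the recursion $\omega_{k+1}\le cs(\omega_k+2^{-k})$, with $cs\le\frac14$, gives $\omega_k=O(s2^{-k})$ for $k\ge1$. The total displacement after $e^1$ is again $O(s)$, so the induction goes through. Hence $e^k\to e^\infty\in\mathcal G$ with $\omega(e^\infty)=0$. By (3.3), the exact minimizers and the outputs are all within $O(2^{-k})$ of $x^*$.

Now keep $\tau$ fixed. For both penalty parameters, $\nabla_{xx}^2F$ is continuous near $(x^*,e^\infty)$ and positive definite there. For large $k$, the subproblems are therefore uniformly smooth and strongly convex on a fixed ball around $x^*$. The starting error is $O(2^{-k})$ and the tolerance is a fixed multiple of $2^{-k}$, so a bounded number of evaluations suffices. The finitely many earlier iterations have finite total cost. □
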